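# Beating a Nested Graph Neural Network Takes Linearly Many Bits below the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested Graph Neural Networks (NGNNs) were designed to give similar graphs similar representations, and they distinguish almost all pairs of regular graphs, where message passing fails. We ask whether any representation does both jobs better. A random $r$-regular graph on $n$ nodes is stored as a bit string. From this string we must decide whether a query graph is independent of it, or is a relabelled copy that keeps a fraction $s$ of its edges. We prove a sharp threshold at $(r-1)s^2=1$. Below it, a one-layer NGNN of constant height is asymptotically as good as *every* representation of up to $cn$ bits. Above it, the intersection pattern of a sample of rooted subgraphs takes $n^{1-\Omega(1)}$ bits and has vanishing error. The lower bound is unconditional and places no limit on architecture or running time. In particular, for $1/(r-1)<s<1/\sqrt{r-1}$, a noisy copy can be recognized reliably from the graph itself but from no sublinear representation of it.

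## 1 Introduction

A graph representation has two jobs. It should tell unrelated graphs apart, and it should let us recognize graphs that share much of their structure. The theory of graph neural networks (GNNs) has concentrated on the first. Message passing GNNs are bounded by the Weisfeiler–Lehman (1-WL) test [2, 3], so they confuse all $r$-regular graphs of the same size.

Zhang and Li [1] proposed NGNN with both jobs in mind. NGNN runs a base GNN on the rooted subgraph around each node and pools the results, so that graphs with many common subgraphs receive similar representations. They proved that NGNN of logarithmic height distinguishes almost all pairs of regular graphs. Many strictly more expressive architectures have followed.

Despite this, a discrimination theorem does not say whether a representation survives changes to the graph. We therefore study the two jobs together, on the same family of graphs. We store a representation of a random regular graph, and ask whether it can tell a partly rewired copy from an unrelated graph. NGNN competes against all representations of a given size.

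Our main result is that, when $(r-1)s^2<1$, **no representation of sublinear size improves on a one-layer NGNN of constant height**. This threshold is exact. It has the same form as the Kesten–Stigum threshold for broadcasting on trees [18].

One may wonder why a long bit string should not help. It could describe a subgraph exactly, or it could give a little information about many edges. We show that every string is a combination of these two. In a small subgraph, the number of paths grows at rate at most about $\sqrt{r-1}$, so the noise breaks all long paths if $s\sqrt{r-1}<1$. Diffuse information shifts the counts of $i$-edge patterns by at most about $(r-1)^{i/2}$ standard deviations, and the noise multiplies this shift by $s^i$. Both strategies stop working at the same point.

## 2 Preliminaries

### 2.1 Notation and problem definition

Fix $r\ge3$ and $s\in(0,1)$, and let $n\to\infty$ with $rn$ even. Give each node $r$ *stubs*, and put $N=rn$ and $m=N/2$. A *pairing* is a set of disjoint pairs of stubs, called edges. A perfect pairing defines an $r$-regular multigraph. A uniform perfect pairing, conditioned on being simple, gives a uniform $r$-regular graph.

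**Definition 1 (Noisy copy).** Let $M$ be a uniform perfect pairing, $C$ a uniform set of $\lfloor sm\rfloor$ of its edges, and $M'$ a uniform perfect pairing containing $C$. Let $G$ be the graph of $M$, and let $G'$ be the graph of $M'$ with its nodes randomly permuted. We write $P_n$ for the law of $(G,G')$ given that both are simple, and $Q_n$ for the law of two independent uniform $r$-regular graphs.

**Definition 2 (Representation).** A *$B$-bit representation* is any map $W$ from graphs on $\{1,\dots,n\}$ to $\{0,1\}^B$. A *decision rule* accepts with probability $\phi(W(G),G')$. Its *error* is $\mathbb E_{P_n}(1-\phi)+\mathbb E_{Q_n}\phi$. The maps $W$ and $\phi$ may share a random seed.

Blind guessing has error 1. The rule sees the whole query graph, so our lower bounds also apply when both graphs are embedded.

### 2.2 Nested graph neural networks

The height-$h$ rooted subgraph $G_v^h$ is induced by the nodes within distance $h$ of $v$. NGNN [1] applies a base GNN inside each $G_v^h$, pools the node states into a subgraph representation, and then pools over $v$.

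## 3 Optimality of Nested Graph Neural Networks

In this section, we describe a very small NGNN and determine when larger representations can improve on it.

### 3.1 Limitations of exact discrimination

Without noise, size is no obstacle. A $B$-bit random hash of a canonical form recognizes isomorphic copies with error $2^{-B}+o(1)$. But an edit that changes the isomorphism type makes the hash independent of its old value. Thus discriminating power alone says nothing about similarity.

### 3.2 A one-layer NGNN

Let the base GNN have one layer, which gives each node the state $(1,\text{its degree in }G_v^h)$. Sum pooling then returns the number of nodes and twice the number of edges of $G_v^h$. Let $\mathsf N_h(G)$ be the histogram of these pairs over all $v$. This network uses no root marks or distance features. For fixed $h$, it takes linear time and outputs $O(\log n)$ bits.

Let $\mathcal E_h$ be the set of simple $r$-regular graphs on $n$ nodes in which any two distinct cycles of length at most $2h+1$ are at distance more than $2h+1$.

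**Proposition 1.**

1. *Almost all $r$-regular graphs lie in $\mathcal E_h$. On $\mathcal E_h$, the value $\mathsf N_h(G)$ and the numbers of cycles of lengths $3,\dots,2h+1$ determine each other.*
2. *The least error of a rule that sees only $(\mathsf N_h(G),\mathsf N_h(G'))$ converges, as $n\to\infty$ and then $h\to\infty$, to a constant $\mathrm{err}^*(r,s)\in(0,1)$. If $(r-1)s^2<1$, then $\mathrm{err}^*>0.72$.*

The proof is in Appendix C.

### 3.3 The number of bits needed to beat NGNN

**Definition 3.** NGNN **simulates** $B(n)$-bit representations if for every $\eta>0$ there is a height $h$ with the following property for all large $n$. For every $B(n)$-bit representation and decision rule, some rule that sees only $(\mathsf N_h(G),\mathsf N_h(G'))$ has the same acceptance probability up to $\eta$, under both $P_n$ and $Q_n$.

In that case every such representation has error at least $\mathrm{err}^*-o(1)$. We can now state the main theorem.

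**Theorem 1.** *Fix $r\ge3$ and $s\in(0,1)$.*

**(a)** *If $(r-1)s^2<1$, then NGNN simulates $cn$-bit representations for some $c=c(r,s)>0$.*

**(b)** *If $(r-1)s^2>1$, then*
$$\beta=\frac{3\ln(1/s)}{\ln((r-1)/s)}<1,$$
*and for every $\beta'>\beta$ there is an $n^{\beta'}$-bit representation with error $o(1)$. With the whole graph as its representation, error $o(1)$ is possible whenever $(r-1)s>1$.*

**(c)** *For every $s$, NGNN simulates $n^{c}$-bit representations for some $c=c(r,s)>0$.*

Parts (a) and (c) are proved in Appendix A, and part (b) in Appendix B. Part (a) is the main contribution, and (c) is a short complement.

We draw three consequences. Firstly, away from the critical value, sublinear representations with vanishing error exist **if and only if** $(r-1)s^2>1$.

Secondly, for $1/(r-1)<s<1/\sqrt{r-1}$ the similarity is detectable but cannot be compressed. The whole graph gives error $o(1)$, while any $cn$ bits give error above $0.72$.

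Thirdly, on this task the expressiveness hierarchy collapses to its first step beyond 1-WL. Higher-order GNNs, deeper nesting and graph transformers all fall under Definition 2. If their output has polylogarithmic dimension and precision, they gain nothing asymptotically over NGNN at any fixed noise level.

### 3.4 Discussion

**Rooted subgraphs above the threshold.** The representation in (b) samples $n^{\alpha}$ roots, for some $\alpha<1$, and records which of their rooted subgraphs intersect. So rooted subgraphs attain the threshold from above as well. The decision rule uses exhaustive search, and we do not claim it is efficient.

**What remains open.** We do not treat $(r-1)s^2=1$, growing degree, or interactive comparison of two graphs. For $1/(r-1)<s<1/\sqrt{r-1}$, a factor $\log n$ separates our lower bound from the size of the graph. Above the threshold, we do not prove that $\beta$ is the best exponent.

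## 4 Related work

Node-based subgraph GNNs are bounded by 3-WL [4] and form a strict hierarchy [5]. In the worst case they cannot count long cycles at node level [6]; Proposition 1 needs only well-separated cycles. Random regular graphs can be labelled or reconstructed from their neighborhoods [7, 8, 9]. These results concern exact isomorphism. Loukas [10] bounds the communication needed inside a message passing network, and [11] studies GNN expressivity under edge perturbations. Our bound restricts only the size of the output.

Testing correlation between unlabelled graphs has been studied mainly for Erdős–Rényi graphs, through rare subgraphs [12], likelihood ratios [13] and tree counts [14]. Lower bounds beyond the information-theoretic threshold have been proved for restricted algorithms, such as low-degree polynomials [15]. Related bounds for planted structure in regular graphs appear in [16, 17]. The Kesten–Stigum threshold also governs community detection [19]. Correlation testing under communication constraints is understood for aligned samples [20]. We know of no earlier sharp threshold for the size of a representation of an unlabelled graph.

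Our proof borrows several ideas. The split into a fixed and a diffuse part comes from communication complexity and cryptography [21, 22]. Harmonic coefficients follow the analysis of the slice [23], Lemma 2 adapts the local-to-global method of [24], and excluding dense subgraphs follows [15]. Long paths between selected nodes are used in seeded graph matching [26]. The main new step is Lemma 9, which converts one-sided bounds on subgraph counts into centered bounds with almost no loss per edge. This is what makes the threshold exact.

## 5 Conclusions

We have compared NGNN with all graph representations on the task of recognizing a noisy copy of a random regular graph. Below the Kesten–Stigum threshold, improving on a one-layer NGNN of constant height takes linearly many bits. Above it, a sample of rooted subgraphs gives a sublinear representation with vanishing error.

## Appendix A. Proof of Theorem 1(a) and (c)

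We begin with an outline. We expand the density of the query graph, given the stored string, into polynomials. Invariant polynomials of bounded degree essentially see only short cycles, so it suffices to show that the degree-$i$ part decays geometrically. For this we split the information in the string into a fixed and a diffuse part, bound the resulting subgraph counts, and then center them.

**Conventions.** Probabilities refer to $(M,C,M')$ without conditioning on simplicity, unless stated otherwise. Both pairings are simple with probability bounded below (Appendix C). Constants in $O(\cdot)$ depend only on $r$ and $s$.

A *relabelling* permutes the nodes and the stubs at each node. *Invariant* means invariant under relabellings, and $\sigma$ is an independent uniform relabelling. We take the query to be $\sigma^{-1}M'$.

We write $\partial S$ for the stubs of a pairing $S$, and view $S$ as a multigraph on the nodes it touches. Its *type* is its isomorphism class. Its *excess* is its number of edges minus its number of nodes. Its *core* is its largest subgraph of minimum degree at least two, and it is *leafless* if it equals its core. A *chain* is a maximal set of edges linked through nodes of degree two. A leafless multigraph of excess $x$ has $\sum(\deg-2)=2x$, so it has at most $3x$ chains besides its cycle components.

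### A.1 Polynomials on pairings

Norms of functions of a perfect pairing refer to the uniform measure. Let $\mathbf 1_S$ indicate that the pairing contains $S$. For $|S|=i$, its mean is $\pi_i=\prod_{t<i}(N-2t-1)^{-1}$. Let $V_i$ be the span of the $\mathbf 1_S$ with $|S|\le i$, and let $\Pi_i$ project onto $V_i\cap V_{i-1}^\perp$.

Coefficients $(a_S)_{|S|=i}$ are *harmonic* if $\sum_v a_{S_0+uv}=0$ for every pairing $S_0$ of size $i-1$ and every stub $u\notin\partial S_0$. If we write $S$ as a tuple of $2i$ distinct stubs, this says that $a$ is orthogonal to every function that ignores a coordinate.

**Lemma 1.** *For $1\le i\le m/2$, each $g$ in the range of $\Pi_i$ equals $\sum_{|S|=i}a_S\mathbf 1_S$ with $a$ harmonic and $\sum a_S^2\le N^i\|g\|^2$. If $g$ is invariant, so is $a$.*

*Proof.* Let $a$ be harmonic, $g_a=\sum a_S\mathbf 1_S$, and $|T|\le i$. A pairing $S$ is compatible with $T$ exactly when, for $J=S\cap T$, the stubs of $S\setminus J$ avoid $\partial T$. Expand the indicator $\prod_{u\in\partial(S\setminus J)}(1-1[u\in\partial T])$. By harmonicity only the full product contributes, and its sign is positive. Hence
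$$\langle \mathbf 1_T,g_a\rangle=\sum_{J\subseteq T}\pi_{|T|+i-|J|}\sum_{S\supseteq J,\ \partial S\subseteq\partial T}a_S .$$
This vanishes for $|T|<i$, so $g_a\perp V_{i-1}$. Multiplying by $a_T$ and summing over $|T|=i$ gives
$$\|g_a\|^2=\sum_{|X|=2i}\sum_J\pi_{2i-|J|}\Big(\sum_{S\supseteq J,\ \partial S=X}a_S\Big)^2\ge\pi_i\sum_Sa_S^2\ge N^{-i}\sum_Sa_S^2 .$$
The orthogonal complement of the harmonic vectors is spanned by the defining constraints. These correspond to the polynomials $\sum_v\mathbf 1_{S_0+uv}=\mathbf 1_{S_0}\in V_{i-1}$. So $a\mapsto g_a$ is a bijection from harmonic vectors onto the range of $\Pi_i$. It commutes with relabellings. ∎

**Lemma 2.** *Put $\gamma=(1-s)/5$. If $1\le j\le sm$ and $g\perp V_{j-1}$, then $\mathbb E\big[\mathbb E[g(M')\mid C]^2\big]\le e^{-\gamma j}\|g\|^2$ for large $n$.*

*Proof.* Give the $t$-edge pairings the uniform measure. Let $D_t$ map functions on $t$-edge pairings to functions on $(t-1)$-edge pairings by averaging over extensions. Let $\mathcal H_t$ be the orthogonal complement of all functions fixed by the pointwise stabilizer of some set of $2j-2$ stubs.

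The maps $D_t$ and $D_t^*$ commute with all permutations of stubs, so they preserve these spaces. Clearly $\mathcal H_{j-1}=0$. A function of a perfect pairing fixed by such a stabilizer depends only on the edges inside the set, so it lies in $V_{j-1}$. Thus $g\in\mathcal H_m$.

Let $\theta_t$ be the squared norm of $D_t$ on $\mathcal H_t$, so $\theta_j=0$. For a unit vector $f\in\mathcal H_t$,
$$\|D_{t+1}^*f\|^2=\tfrac1{t+1}+\tfrac t{t+1}\,\mathbb E f(T+e)f(T+e'),$$
where $T$ has $t-1$ edges and $e,e'$ are random disjoint pairs outside it. Given $T$, the pair $(e,e')$ is an edge of a Kneser graph whose normalized second eigenvalue is $\omega_t=1/\binom{N-2t}{2}$. So the expectation is at most $\theta_t+\omega_t(1-\theta_t)$, and
$$(t+1)(1-\theta_{t+1})\ge t(1-\theta_t)(1-\omega_t).$$
For $j\le t\le(1+s)m/2$ we have $\omega_t=O(m^{-2})$, and therefore $\theta_t\le1-j/(2m)$. Multiply these bounds over $sm<t\le(1+s)m/2$, and use $\theta_t\le1$ for larger $t$. ∎

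**Lemma 3.**

1. *Each invariant element of $V_i$ is a linear combination of counts of leafless types with at most $i$ edges.*
2. *Let $\mathrm{cyc}(S)$ count cycle components. Over leafless pairings with $j$ edges and excess $x$,*
$$\sum_S4^{\mathrm{cyc}(S)}\le(j+1)N^j(r-1)^j\binom{rj}{2x}(j/n)^x .$$
3. *For some $c_1=c_1(r)$, with probability $1-o(1)$, every leafless subgraph of $M$ with $j\le n/2$ edges has excess at most $c_1j/\ln(n/j)$.*

*Proof.* (1) Suppose $S=S_0+uv$, with $v$ at a leaf. In the identity $\mathbf 1_{S_0}=\sum_{v'}\mathbf 1_{S_0+uv'}$, each term on the right either has the type of $S$ or has fewer nodes. Average over relabellings, and induct on edges and then on nodes.

(2) Choose the $j-x$ nodes, two stubs at each, and $2x$ further stubs. There are at most $\binom n{j-x}\binom r2^j\binom{rj}{2x}$ choices. Pair the stubs one at a time. At each step at most one partner completes a cycle component, so the total weight is at most $\prod_{t=1}^j(2t+2)=2^j(j+1)!$. Now use $\binom n{j-x}j!\le n^{j-x}j^x$.

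(3) By (2), the expected number of such subgraphs with excess $x$ is at most $c_2^j(j/n)^x$ for a constant $c_2>1$. Take $c_1=2\ln(2c_2)$. The expected number of violations is at most $\sum_j2^{-j}\sum_{x\ge1}(j/n)^{x/2}=o(1)$. ∎

### A.2 Reduction to geometric decay

By fixing the random seed, we may assume that $W$ is a deterministic function of $M$. Let $\mathcal G$ be an event determined by $(M,C)$ on which $M$ is simple. Let $f_w$ be the density, relative to the uniform measure, of
$$\Pr(\mathcal G,\ \sigma^{-1}M'\in\cdot\mid W=w).$$
This function is invariant.

**Lemma 4.** *Let $B/\ln n\to\infty$, $D\le sm-1$, $2^Be^{-\gamma D}\to0$ and $\theta<1$. Suppose that for each $\eta>0$ there is $K$ such that, for large $n$, every $B$-bit $W$ admits an event $\mathcal G$ with*
$$\Pr(M\text{ simple},\ \text{not }\mathcal G)\le\eta,\qquad \mathbb E\|\Pi_if_W\|^2\le K\theta^i\quad(1\le i\le D).$$
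*Then NGNN simulates $B$-bit representations.*

*Proof.* Given $W=w$, the density of $C$ on $\mathcal G$ has mean at most 1 and is at most $1/\Pr(W=w)$. Its squared norm therefore averages to at most $2^B$. Lemma 2 and duality give $\mathbb E\|\Pi_{>D}f_W\|^2\le2^Be^{-\gamma D}$. So we can choose $h$, independently of $W$, with $\mathbb E\|\Pi_{>2h+1}f_W\|\le\eta$.

Given a rule $\phi$, let $\bar\phi(w,y)$ be the average of $\phi(w,G')$ over the graphs $G'\in\mathcal E_h$ with $\mathsf N_h(G')=y$, or zero if there are none. Replacing $\phi$ by $\bar\phi$ changes the acceptance probability under $Q_n$ by $o(1)$.

Put $\psi_w=\phi(w,\cdot)-\bar\phi(w,\mathsf N_h(\cdot))$ on simple pairings, and $\psi_w=0$ elsewhere. In a graph of $\mathcal E_h$, every leafless subgraph with at most $2h+1$ edges is a disjoint union of cycles. By Lemma 3(1) and Proposition 1, $\Pi_{\le2h+1}f_w$ is thus a function of $\mathsf N_h$ on $\mathcal E_h$. So it is orthogonal to $\psi_w1_{\mathcal E_h}$. Cauchy–Schwarz gives
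$$\mathbb E|\langle f_W,\psi_W\rangle|\le\eta+\mathbb E\|f_W\|\cdot\Pr(M\text{ simple},\,M\notin\mathcal E_h)^{1/2}=\eta+o(1).$$
Hence the acceptance probability under $P_n$ changes by $O(\eta)$.

The new rule sees $G$ and the $O(\log n)$-bit string $\mathsf N_h(G')$. Both $P_n$ and $Q_n$ are symmetric in the two graphs. Applying the same argument with their roles exchanged replaces $G$ by $\mathsf N_h(G)$. ∎

**Proof of Theorem 1(c).** Take $B=n^c$ and $D=\lfloor n^{2c}\rfloor$ with $c\le1/4$. Let $\mathcal G$ say that $M$ is simple and satisfies Lemma 3(3).

The operator $\mathsf Tg=\mathbb E[g(M')\mid M]$ is positive semidefinite and commutes with permutations of stubs. So it preserves each $V_i$, and by Lemma 2 it has norm at most $e^{-\gamma i}$ on the range of $\Pi_i$. For invariant $g$ we have $\langle f_w,g\rangle=\mathbb E[1_{\mathcal G}\mathsf Tg\mid W=w]$. Sum the squares over an orthonormal basis of the invariant part of that range. This gives
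$$\mathbb E\|\Pi_if_W\|^2\le R_ie^{-2\gamma i},$$
where $R_i$ is the rank of $1_{\mathcal G}\mathsf T$ on this space.

By Lemma 3, $R_i$ is at most the number of leafless types with at most $i$ edges and excess at most $x=2c_1i/\ln n$. The cycle components have $e^{O(\sqrt i)}$ possibilities. Listing the ends and length of each other chain gives at most $(i+1)^{9x}$ possibilities. For small $c$ the last factor is at most $e^{\gamma i}$, and Lemma 4 applies. ∎

### A.3 The fixed part and the diffuse part

From now on, $(r-1)s^2<1$. Choose $\epsilon$ small in terms of $r,s$, and then $\delta$ small in terms of $r,s,\epsilon$. Put
$$D=\lfloor\delta n\rfloor,\qquad B=\tfrac12\min(\epsilon,\gamma)\,\delta n .$$
The letter $K$ denotes constants that may also depend on $\epsilon,\delta,\eta$. Neither $\epsilon$ nor $\delta$ depends on $\eta$.

**Definition 4.** A leafless multigraph with $j$ edges is *thin* if its excess is at most $j/\sqrt{\ln n}$ and it has no path longer than $\ln^2n$. A pairing is *tame* if all its leafless subgraphs are thin.

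**Lemma 5.** *There is a set $\mathcal T$ of simple perfect pairings, with $\Pr(M\text{ simple},M\notin\mathcal T)\le\eta/2$, such that every $M\in\mathcal T$ has the following properties.*

- **(T1)** *A leafless subgraph with $j\le\delta n$ edges, excess $x$ and $\chi$ chains satisfies $2^\chi\epsilon^{-2x}\le Ke^{\epsilon j}$.*
- **(T2)** *Every thin $J$ with $|J|\le\delta n$ satisfies $N^{|J|}\Pr_\sigma(\sigma J\subseteq M)\le Ke^{3\epsilon|J|}$.*
- **(T3)** *For every $U\subseteq M$ with $|U|\le\delta n$, the pairing $U\cap C$ is tame with probability $1-o(1)$, uniformly in $M$ and $U$.*

*Proof.* We require Lemma 3(3). We also require at most $Kr^t$ cycles of each length $t\le\ln n$, which fails with small probability by Markov's inequality.

(T1) We have $x\le c_1j/\ln(1/\delta)$. There are at most $\epsilon j$ cycle components longer than $1/\epsilon$, and at most $K$ others. So $\chi\le3x+\epsilon j+K$, and the claim follows for small $\delta$.

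(T2) We count the thin types with $j$ edges and excess $x$. Cycle components contribute $e^{O(\sqrt j)}$ choices. In the other components, replace each chain by one edge, leaving at most $2x$ nodes. A depth-first forest has $e^{O(x)}$ possible shapes and depth at most $\ln^2n$. Every other edge joins a node to itself or to an ancestor, which gives $(\ln n)^{O(x)}$ choices. The chain lengths have at most $\sum_{t\le3x}\binom jt$ choices.

Since $x\le j/\sqrt{\ln n}$, there are at most $Ke^{\epsilon j}$ types in all. For each, the quantity in (T2) has mean $N^j\pi_j\le e^{\epsilon j}$. Apply Markov's inequality and a union bound.

(T3) Friedman's theorem [25] says that for each fixed $\epsilon'>0$, with probability $1-o(1)$, all eigenvalues of a uniform $r$-regular graph except the first have absolute value at most $2\sqrt{r-1}+\epsilon'$. The matrix counting non-backtracking walks of length $t$ is a polynomial $p_t$ in the adjacency matrix. Here $p_t(r)\le r^t$, and $|p_t|\le2t(r-1)^{t/2}$ on $[-2\sqrt{r-1},2\sqrt{r-1}]$ [27].

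Fix $\rho\in(\sqrt{r-1},1/s)$ and a large constant $t$. We may require all nontrivial eigenvalues of this matrix to have absolute value at most $\rho^t/2$. Its principal submatrix on the nodes of $U$ then has norm at most $2\delta r^t+\rho^t/2\le\rho^t$. Taking powers shows that $U$ has $O(n\rho^\ell)$ non-backtracking walks of each length $\ell$.

A given path or cycle of length $\ell$ lies in $C$ with probability at most $s^\ell$, and $s\rho<1$. So with probability $1-o(1)$, the graph $U\cap C$ has no path longer than $\ln^2n$. It also has at most $n^{1-2c_3}$ cycles, for some $c_3>0$. Indeed, $M$ has at most $K\sqrt n$ cycles of length at most $\frac12\log_rn$, and the expected number of longer cycles in $U\cap C$ is $n^{1-\Omega(1)}$.

Now consider a leafless subgraph of $U\cap C$ with $j$ edges. If $j\le n^{1-c_3}$, Lemma 3(3) bounds its excess by $j/\sqrt{\ln n}$. Otherwise the same bound holds because the excess is at most the number of cycles. ∎

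We next split each set $\mathcal T\cap\{W=w\}$ into *pieces*. While the remaining set $\mathcal A$ has probability at least $2^{-B}/n$, choose a pairing $U$ that maximizes
$$e^{-\epsilon|U|}\Pr(M\in\mathcal A\mid U\subseteq M),$$
and remove the piece $\mathcal B=\{M\in\mathcal A:U\subseteq M\}$.

Comparison with the empty pairing gives $|U|\le(B\ln2+\ln n)/\epsilon\le\delta n$. Comparison with $U\cup J$ gives
$$\Pr(J\subseteq M\mid M\in\mathcal B)\le e^{\epsilon|J|}\Pr(J\subseteq M\mid U\subseteq M)\le(e^{2\epsilon}/N)^{|J|}\tag{1}$$
whenever $J\cap U=\emptyset$ and $|J|\le\delta n$.

Let $\mathcal G$ say that $M$ lies in a piece and that $U\cap C$ is tame for the $U$ of that piece. The leftover sets have total probability at most $1/n$. Thus $\Pr(M\text{ simple},\text{ not }\mathcal G)\le\eta$ for large $n$.

**For the rest of this appendix, fix a piece $\mathcal B$ and its $U$, and condition on $M\in\mathcal B$.**

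### A.4 Bounds on subgraph counts

Consider a pairing $J$ and a set $Z$ of further stubs, called *marks*, using at most $2\delta n$ stubs in all. Its components are those of $J$ on the nodes touched by $J$ or $Z$. An isolated node counts as a tree.

**Lemma 6.** *Let $J^\circ$ be the core of $J$, and let $M_0$ be any pairing. Select one stub in each of $\tau$ tree components. Given $\sigma$ on the nodes of $J^\circ$, the probability that $\sigma(J\setminus J^\circ)\subseteq M_0$ and that all selected stubs land in $\partial U$ is at most $(e^\epsilon/N)^{|J\setminus J^\circ|}\delta^\tau$.*

*Proof.* Reveal $\sigma$ one node at a time, moving outward from the core and from one root in each tree. Root a tree at its selected stub if it has one. Each stub of a new node is uniform among at least $(1-2\delta)N$ stubs. So an edge costs at most $e^\epsilon/N$, and a selected stub costs at most $2\delta n/((1-2\delta)N)\le\delta$. ∎

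**Lemma 7.** *For leafless $J$ with $|J|\le\delta n$,*
$$N^{|J|}\Pr(\sigma J\subseteq M,\ \sigma J\cap U\text{ is tame})\le Ke^{O(\epsilon)|J|}.$$

*Proof.* We may assume that $J$ has a copy in some member of $\mathcal T$, so (T1) applies to it. Sum over the tame $J'\subseteq J$ with $\sigma J\cap U=\sigma J'$. By (1), the left side is at most
$$e^{2\epsilon|J|}\sum_{J'}N^{|J'|}\Pr(\sigma J'\subseteq U).$$
The core of $J'$ is thin, and $U$ lies in a member of $\mathcal T$. By Lemma 6 and (T2), each term is at most $Ke^{3\epsilon|J|}\delta^{\tau}$, where $\tau$ counts the tree components of $J'$.

Let $J$ have excess $x$ and $\chi$ chains, and let $J'$ have $l$ leaves. Summing $\deg-2$ over each component of $J'$ gives $l\le2\tau+2x$. Hence $\delta^\tau\le\epsilon^{2\tau}\le\epsilon^{l-2x}$. The set $J'$ is determined by its leaves and one bit for each chain of $J$. Therefore
$$\sum_{J'}\delta^\tau\le2^\chi\epsilon^{-2x}(1+\epsilon)^{|J|},$$
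and (T1) finishes the proof. ∎

For a pair of stubs $e$ and a stub $u$, define
$$X_e=\frac Ns\,1[\sigma e\in C],\qquad \zeta_u=1-\frac1s\,1[\sigma u\in\partial C].$$
A *pattern* $(A,J,Z)$ consists of two pairings and a set of marks, on disjoint sets of stubs, with at most $2\delta n$ stubs in all. Put
$$F(A,J,Z)=\mathbb E\Big[1[U\cap C\text{ is tame}]\prod_{e\in A}(X_e-1)\prod_{e\in J}X_e\prod_{u\in Z}\zeta_u\Big].$$
The degree of a node counts all its stubs in the pattern, including marks. We use three parameters:

- $b=\sum(\deg-2)_+$.
- $l$ is the number of degree-one nodes whose stub lies in $\partial A$.
- $\chi$ is the number of chains of $A$, where edges of $A$ are linked through nodes of degree two in the pattern.

**Lemma 8.** *For some $\lambda=e^{O(\epsilon)}\ge1$, we have $|F(\emptyset,J,Z)|\le K\lambda^{|J|}\epsilon^{3|Z|-4b}$.*

*Proof.* Fix $M$ and $\sigma$ with $\sigma J\subseteq M$. Call a mark $u$ *lonely* if $\sigma u\notin\partial U$ and the $M$-partner of $\sigma u$ is not in $\sigma Z$. Let $t$ be the number of lonely marks.

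Reveal which edges lie in $C$ among $U$, $\sigma J$, and the edges at the other marks. On the remaining $m'=m-O(\delta n)$ edges, the values $z_e=1-1[e\in C]/s$ are a random permutation of a fixed list. They satisfy $|z_e|\le1/s$ and $|\sum z_e|=O(\delta n)$. So the product over the lonely marks has mean
$$\binom{m'}t^{-1}[y^t]\prod_e(1+yz_e).$$
For $t\ge1$, apply Cauchy's estimate on $|y|=t/(\sqrt\delta\,n)$, using $|1+z|\le e^{\Re z+|z|^2/2}$. Since $t\le2\delta n$, the product is at most $e^{O(t)}$ in absolute value there. The mean is therefore at most $e^{O(t)}\delta^{t/2}$ in absolute value.

Also $\Pr(\sigma J\subseteq C\mid M,\sigma)\le s^{|J|}$, and tameness passes to subgraphs. Hence
$$|F(\emptyset,J,Z)|\le e^{O(|Z|)}N^{|J|}\,\mathbb E\big[1[\sigma J\subseteq M,\ \sigma J\cap U\text{ is tame}]\,\delta^{t/2}\big].$$

Let $\tau$ be the number of tree components containing a mark. Sum over the pairing $Y$ on $Z$ formed by the marks that are joined by edges of $M\setminus U$. At least $\tau-2|Y|$ of these trees are untouched by $Y$. Select one mark in each of them. Each selected mark is either lonely or lands in $\partial U$.

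Sum over these alternatives, apply Lemma 6 to $J\cup Y$, and apply Lemma 7 to its core. The contribution of $Y$ is at most
$$Ke^{O(\epsilon)|J|+O(|Z|)}N^{-|Y|}\delta^{\tau/2-|Y|}.$$
Moreover, $\sum_Y(\delta N)^{-|Y|}\le\exp(|Z|^2/(\delta N))\le e^{|Z|}$.

Finally, summing $\deg-2$ over each marked component gives $|Z|\le2\tau+b$. So $\delta^{\tau/2}\le\epsilon^{8\tau}\le\epsilon^{4|Z|-4b}$. One factor $\epsilon^{|Z|}$ absorbs $e^{O(|Z|)}$. ∎

### A.5 Centering with almost no loss

Expanding $\prod_{e\in A}(X_e-1)$ directly would lose a factor $2^{|A|}$ and miss the threshold. The next lemma loses a factor 2 only once per chain.

**Lemma 9.** *With $K$ and $\lambda$ as in Lemma 8, every pattern satisfies*
$$|F(A,J,Z)|\le\Psi:=K\lambda^{|A|+|J|}(1+\epsilon)^{|A|}\,2^\chi\,\epsilon^{\,l+3|Z|-4b}.$$

*Proof.* We induct on $|A|$. Lemma 8 is the base case.

*Case $l=0$.* Take an end edge $e$ of a chain, or any edge if the chain is closed. Then
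$$F(A,J,Z)=F(A-e,J+e,Z)-F(A-e,J,Z).$$
Neither term has a larger $b$ or $\chi$. If $e$ is the whole chain, both terms have fewer chains, so each is at most $\Psi/2$ in absolute value. Otherwise deleting $e$ leaves the next edge of the chain at a leaf. The two terms are then bounded by $\Psi/(1+\epsilon)$ and $\epsilon\Psi/(1+\epsilon)$.

*Case $l>0$.* Let $e=uv\in A$, with $v$ at a node of degree one. Let $R$ be the product of all other factors in the definition of $F$, including the indicator. Let $I$ be the set of all stubs at nodes of the pattern other than the node of $v$. Then $|I|\le2\delta N$.

We have $\sum_{v'\ne u}X_{uv'}=N(1-\zeta_u)$. Since $\sigma$ is uniform, $\mathbb E[RX_{uv'}]=\mathbb E[RX_e]$ for every $v'\notin I$. Therefore
$$(N-|I|)\,F(A,J,Z)=|I|\,\mathbb ER-N\,\mathbb E[R\zeta_u]-\sum_{v'\in I-u}\mathbb E[RX_{uv'}].\tag{2}$$

The term $\mathbb E[R\zeta_u]=F(A-e,J,Z+u)$ has one more mark, at most two fewer leaves, and no larger $b$ or $\chi$. So it is bounded by $\epsilon\Psi$.

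Next, $\mathbb ER=F(A-e,J,Z)$. The term $\mathbb E[RX_{uv'}]$ equals:

- $F(A-e,J+uv',Z)$, if $v'$ is not used by the pattern;
- $0$, if $v'\in\partial J$;
- $-F(A-e-e',J+uv',Z)$, if $v'$ belongs to an edge $e'\in A$;
- $(1-1/s)\,F(A-e,J+uv',Z-v')$, if $v'\in Z$.

In all these patterns $|A|$ is smaller, and the numbers of edges and stubs are no larger. The parameters $b,l,\chi,|Z|$ change by $O(1)$. So each term is bounded by $\epsilon^{-O(1)}\Psi$. Now (2) gives
$$|F(A,J,Z)|\le\frac{\epsilon+4\delta\epsilon^{-O(1)}}{1-2\delta}\,\Psi\le\Psi .\qquad∎$$

### A.6 Completing the proof of Theorem 1(a)

Let $f_{\mathcal B}$ be the density of $\Pr(\mathcal G,\sigma^{-1}M'\in\cdot\mid M\in\mathcal B)$. Let $1\le i\le D$, and let $g=\sum a_S\mathbf 1_S$ be invariant and in the range of $\Pi_i$, with $a$ as in Lemma 1.

An edge of $M'$ either lies in $C$ or joins two stubs outside $\partial C$. Thus
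$$\Pr(\sigma S\subseteq M'\mid C,\sigma)=\sum_{A\subseteq S}\pi'_{|S\setminus A|}\prod_{e\in A}\frac{sX_e}N\prod_{u\in\partial(S\setminus A)}(s\zeta_u+1-s).$$
Here $\pi'_t\le(2/((1-s)N))^t$ is the probability of $t$ prescribed new edges. When we sum against $a_S$, harmonicity removes every term that ignores a stub. So we may replace $X_e$ by $X_e-1$ and drop the constants $1-s$. Writing $t=|S\setminus A|$, we obtain
$$\langle f_{\mathcal B},g\rangle=\sum_Sa_S\sum_{A\subseteq S}(s/N)^{i-t}\,\pi'_t\,s^{2t}\,F\big(A,\emptyset,\partial(S\setminus A)\big).$$

Let $b(S),l(S),\chi(S)$ be the parameters of $(S,\emptyset,\emptyset)$. The pattern in the sum has $b=b(S)$, $l\ge l(S)-2t$, $\chi\le\chi(S)+t$, and $2t$ marks. Apply Lemma 9 and use $\sum_t\binom itO(\epsilon^4)^t\le e^{\epsilon i}$. This gives
$$|\langle f_{\mathcal B},g\rangle|\le K\big(e^{O(\epsilon)}s/N\big)^i\,\Xi(\epsilon),\qquad \Xi(z)=\sum_S|a_S|\,2^{\chi(S)}z^{l(S)}\epsilon^{-4b(S)}.\tag{3}$$

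We now remove the leaves. For fixed $S_0$ and $u$, the coefficient $a_{S_0+uv}$ is the same for all $v$ at nodes untouched by $S_0$ and $u$. Harmonicity therefore gives
$$\sum_{v\text{ at an untouched node}}|a_{S_0+uv}|\le\sum_{v\text{ at a touched node}}|a_{S_0+uv}|.$$
Moving $v$ from a touched node to an untouched one creates a leaf. It does not increase $b$, and it increases $\chi$ by at most one. For $0<z\le1$, it multiplies the weight $2^\chi z^l\epsilon^{-4b}$ by at most $2z$.

The quantity $z\Xi'(z)$ is a sum over pairings with a distinguished leaf stub, and each pairing has $2i$ stubs. Hence $z\Xi'(z)\le4iz\,\Xi(z)$, and so $\Xi(\epsilon)\le e^{4\epsilon i}\Xi(0)$.

Only leafless $S$ contribute to $\Xi(0)$. If such an $S$ has excess $x$, then $b=2x$ and $\chi\le3x+\mathrm{cyc}(S)$. By Cauchy–Schwarz, Lemma 1 and Lemma 3(2),
$$\Xi(0)^2\le\|g\|^2N^{2i}(i+1)(r-1)^i\sum_x\binom{ri}{2x}(64\epsilon^{-16}\delta)^x\le\|g\|^2N^{2i}(i+1)(r-1)^ie^{\epsilon i}.$$
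Taking $g=\Pi_if_{\mathcal B}$ in (3), we conclude that
$$\|\Pi_if_{\mathcal B}\|\le K\sqrt{i+1}\,\big(e^{O(\epsilon)}s\sqrt{r-1}\big)^i .$$

Since $s\sqrt{r-1}<1$, this decays geometrically for small $\epsilon$. Each $f_w$ is a combination of the $f_{\mathcal B}$ with nonnegative weights of total at most one, so it obeys the same bound. Lemma 4 now proves Theorem 1(a). ∎

## Appendix B. Proof of Theorem 1(b)

Assume only that $\mu=(r-1)s>1$. We work with pairings, since conditioning on simplicity multiplies failure probabilities by $O(1)$.

**Parameters.** Let $\kappa=2\ln(1/s)/\ln((r-1)/s)$, which is less than 1. Fix $\alpha\in(\kappa,1)$ and $\nu\in(1,\mu)$. Put
$$k=\lceil n^\alpha\rceil,\quad z=\lceil\sqrt{n/k}\,\ln n\rceil,\quad h=\lceil\log_\nu(rz)\rceil+2,\quad p=(r-1)^{2h}\,\frac{\ln^2n}{n} .$$
As $\nu\to\mu$, the exponents of $n$ in $kp^2$ and $k^2p$ tend to
$$-\alpha+2(1-\alpha)\frac{\ln(1/s)}{\ln\mu}\qquad\text{and}\qquad\alpha+(1-\alpha)\frac{\ln(1/s)}{\ln\mu}.$$
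The first is negative because $\alpha>\kappa$. The second tends to $3\kappa/2=\beta$ as $\alpha\to\kappa$.

We may therefore choose $\alpha,\nu$ so that $k^2p\ln^3n\le n^{\beta'}$ and $3kp^2\ln n\le n^{-d}$, for some $d>0$ and all large $n$. Put $\Delta=\lceil2/d\rceil$. Note that $\beta<1$ exactly when $(r-1)s^2>1$.

**Representation and rule.** Use the nodes $1,\dots,k$ as roots. Let $\Gamma$ join two roots if their height-$h$ rooted subgraphs intersect. Store $\Gamma$ if it has at most $k^2p\ln n$ edges, and store the empty graph otherwise. This takes at most $n^{\beta'}$ bits.

Accept $G'$ if there are an injection $y$ from the roots to its nodes and $\Delta k$ stored edges with the following property. For each chosen edge $ij$, there is a path of length at most $2h$ from $y(i)$ to $y(j)$, and each of these paths has an edge that lies on none of the others.

**Lemma 10.** *Condition a uniform perfect pairing to contain $S$, where $|S|\le2h\Delta k$. Between two given nodes, the expected number of paths of length at most $2h$ that are not contained in $S$ is at most $p$.*

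*Proof.* Fix the length $\ell$ and the position of the last edge outside $S$. Build the path from both ends toward this edge. The outgoing stubs have $O((r-1)^\ell)$ choices. Each other edge is either forced by $S$, or has at most $N$ choices of probability at most $(N-2|S|-2\ell)^{-1}$ each. The distinguished edge has this probability and no choice. Summing over lengths and positions gives $O(h(r-1)^{2h}/n)\le p$. ∎

In particular, $\Gamma$ is stored with probability $1-o(1)$.

**Independent graphs.** Fix $y$ and the chosen edges. Apply Lemma 10 to their paths in a fixed order; each path has an edge outside the earlier ones. The acceptance probability is at most
$$n^k\binom{\lfloor k^2p\ln n\rfloor}{\Delta k}p^{\Delta k}\le n^k(3kp^2\ln n)^{\Delta k}\le n^{-k}.$$

**Noisy copies.** It suffices to find the paths in $C$, since $C$ lies in both graphs. To *expose* a stub is to reveal whether $C$ covers it and, if so, its partner, which is then exposed too. While $o(n)$ stubs are exposed, the next is covered with probability $s+o(1)$, and its partner is uniform among the other unexposed stubs. Call a node *fresh* if it is not a root and has no exposed stub.

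From each root whose first stub is still unexposed, run a breadth-first search with that stub as the initial queue. At each step, remove and expose the first stub of the queue. If its partner is at a fresh node, append that node's other $r-1$ stubs. If its partner is in the queue, remove it too. Stop after $z$ steps or when the queue is empty. All searches together expose $O(kz)=o(n)$ stubs and produce disjoint trees.

Consider the number of stubs ever queued minus $\nu$ times the number removed. It increases by $r-1-\nu$ with probability $s+o(1)$, decreases by $2\nu$ with probability $o(1)$, and otherwise decreases by $\nu$. Since $\nu<\mu$, it dominates a random walk with positive drift. So it stays positive with conditional probability bounded below.

In that case, the search ends with at least $(\nu-1)z$ queued stubs. The total number of stubs ever queued grows by a factor at least $\nu$ at each completed level, and is at most $rz$. So the tree has depth at most $h-1$.

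In expectation, other searches expose only $o(k)$ root stubs and $o(kz)$ stubs left in queues. Thus, with probability $1-o(1)$, we obtain $\Omega(k)$ disjoint trees of depth at most $h-1$, each with $\Theta(z)$ unexposed stubs.

The rest of $C$ is a uniform pairing of its size on the unexposed stubs. The number of its edges joining two different trees has mean $\Theta(k^2z^2/n)=\Theta(k\ln^2n)$. It is concentrated by Chebyshev's inequality, since two disjoint candidate edges are asymptotically independent. The expected number of pairs of edges joining the same two trees is $O(k^2z^4/n^2)=O(\ln^4n)$.

So with probability $1-o(1)$, at least $\Delta k$ distinct pairs of trees are joined. Each such pair gives a path of length less than $2h$ between its roots, and the joining edge lies on no other chosen path. The rule therefore accepts. The argument used only $\mu>1$, so it proves both statements in (b). ∎

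## Appendix C. Proof of Proposition 1

(1) Two nearby short cycles give a leafless subgraph of bounded size and positive excess. So $G\in\mathcal E_h$ with probability $1-o(1)$, by Lemma 3(3).

In such a graph, each rooted subgraph has at most one cycle. A $k$-cycle at distance $a$ from $v$ lies in $G_v^h$ exactly when $q=2a+k\le2h+1$. In that case $G_v^h$ has equally many nodes and edges. Its number of nodes is that of the height-$h$ regular tree with two disjoint branches removed, starting at depths $\lceil q/2\rceil$ and $\lfloor q/2\rfloor+1$. This number increases strictly with $q$.

Thus $\mathsf N_h(G)$ records exactly the number of nodes with each value of $q$. A $k$-cycle contributes $k$ nodes with $q=k$, and $k(r-2)(r-1)^{a-1}$ nodes with $q=k+2a$ for each $a\ge1$. This linear system is triangular with nonzero diagonal, so it is invertible.

(2) We use the method of moments, as in [28]. Prescribed pairs on disjoint stubs lie in $C$, $M\setminus C$ or $M'\setminus C$ with joint probability asymptotic to a product of factors $s/N$, $(1-s)/N$ and $(1-s)/N$, respectively. Overlapping cycles have more prescribed edges than nodes, and contribute $o(1)$ to the factorial moments.

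Put $\lambda_k=(r-1)^k/(2k)$. The numbers of $k$-cycles in $C$, in $M$ but not $C$, and in $M'$ but not $C$ therefore converge to independent Poisson variables. Their means are
$$\lambda_ks^k,\qquad\lambda_k(1-s^k),\qquad\lambda_k(1-s^k),$$
and the convergence is joint over any finite set of lengths. Taking $k=1,2$ shows that both graphs are simple with probability bounded below. Conditioning on this leaves the limits for $k\ge3$ unchanged.

Let $P_\infty$ and $Q_\infty$ be the limiting laws of the two sequences of cycle counts. By (1), the least error converges to $\mathrm{err}^*=1-\mathrm{TV}(P_\infty,Q_\infty)$. This is less than 1 because the two laws differ.

Under $P_\infty$, the two counts $\xi,\xi'$ of $k$-cycles satisfy
$$\mathbb E\big[(1+u)^{\xi}(1+v)^{\xi'}\big]e^{-\lambda_k(u+v)}=e^{\lambda_ks^kuv}.$$
So their likelihood ratio is diagonal in the orthonormal Charlier polynomials, with coefficients $s^{kt}$ for $t\ge0$. Consequently
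$$1+\chi^2(P_\infty\,\|\,Q_\infty)=\prod_{k\ge3}(1-s^{2k})^{-1}<\infty,$$
and $\mathrm{err}^*>0$. If $(r-1)s^2<1$, then $s^2<1/2$ and the product is less than $1.3$. Hence $\mathrm{err}^*\ge1-\frac12\sqrt{0.3}>0.72$. ∎
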